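# PARTIALLY OBSERVED AND SEPARATED CONTROL PROBLEMS WITHOUT UNIQUENESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a controlled process on a compact metric space, observed in white noise which is uncorrelated with the process. The generators act on a dense algebra of continuous functions, where they satisfy the maximum principle and a separability condition. They map this algebra into bounded Borel functions of state and control. The observation function and the costs are bounded and Borel. We show that the infimum of the expected cost equals that of the measure-valued separated problem. No continuity of the data, no convexity, and no uniqueness for the state or filter equation is assumed. The infimum is approached by controls which use $n$ samples of the observation. The error is $O(n^{-1/2})$ if the observation function is uncontrolled and belongs to the algebra. Examples show that piecewise constant controls need not suffice, and that neither the algebra property nor the absence of correlation can be omitted.

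## 1. Introduction.

A process $x_t$, $0\le t\le T$, moves in a space $\Sigma$ under a control $u_t\in U$. Its generator is $\mathcal L^u$ while the control has the value $u$. The controller sees only

$$y_t=\int_0^t h(x_s,u_s)\,ds+w_t,\tag{1.1}$$

where $w$ is a $\nu$-dimensional Brownian motion, and seeks to minimize the expectation of

$$J(x,u)=\int_0^T c(x_t,u_t)\,dt+\Phi(x_T).\tag{1.2}$$

Let $\alpha$ be the infimum. Fleming [8] associated with this problem a separated problem, in which one controls a probability-measure-valued weak solution of the nonlinear filter equation. Its infimum $\alpha_s$ never exceeds $\alpha$. Theorem 3 of [8] gives $\alpha=\alpha_s$ when the $\mathcal L^u$ are bounded operators on $C(\Sigma)$, affine in $u$. There $U$ is compact and convex, $h=h(x)$ and $\Phi$ are continuous, and $c=0$.

We prove that $\alpha=\alpha_s$ for possibly unbounded generators which satisfy the maximum principle on an algebra, with bounded Borel data (Theorem 3). The precise assumptions and the two problems are set out in §§2 and 3. In §§4–7 we show that every solution of the controlled filter equation is the filter of a state process, for a control which may use outside randomness (Theorem 1). In §8 this randomness is removed. The controller simulates the randomized system one time step in advance, drawing its random numbers from samples of $y$. Under the reference probability, the joint law of state and control is then reproduced exactly, on average over an initial seed. Only the likelihood ratio has to be approximated (Theorem 2), and for this reason no uniqueness is needed. Theorem 3 follows in §9. It applies, for instance, to degenerate diffusions in $R^N$ with Borel coefficients of linear growth. Three examples in §10 mark its limits.

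Equalities of this kind were proved for diffusions by Fleming and Pardoux [9] and by El Karoui, Nguyen and Jeanblanc-Picqué [4]. See [14], [16] for recent treatments. As far as we know, the existing proofs perturb the control and then use continuity and uniqueness to identify the limit. Example 1 shows that piecewise constant approximation can fail even under the standing hypotheses of [8]. Confortola and Fuhrman [3] allow Borel data when $\Sigma$ is finite, with separated controls adapted to the observation.

Theorem 1 is a superposition principle. Its closest predecessors are Kurtz's theorem on filtered martingale problems [12] and the theorem of Lacker, Shkolnikov and Zhang [13] on diffusions with random coefficients and common noise. We need a version for general generators and the Zakai equation, in which the martingale property survives conditioning on the whole control path. Smoothing the measures and taking ratios as new coefficients is the method of Figalli [7] and Trevisan [18], used for nonlocal operators in [17]. Extracting randomness from the fine structure of a nonatomic variable is also a known device; see Émery [5], Beiglböck and Lacker [1], and Beiglböck, Pammer and Schrott [2].

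As in [8], the infimum $\alpha$ ranges over all solutions of the state equation when there are several. Our nearly optimal controls are only Borel functions of the samples. We make no claim that $\alpha$ is attained.

## 2. The Partially Observed Problem.

Let $\Sigma$ be a compact metric space and $U$ a standard Borel space. In the proofs we identify $U$ with a Borel subset of $[0,1]$. The functions $h:\Sigma\times U\to R^\nu$, $c:\Sigma\times U\to R$ and $\Phi:\Sigma\to R$ are bounded and Borel. An initial distribution $\pi_0$ is given. We assume the following.

**(2.1)** $\mathcal D$ is a dense subalgebra of $C(\Sigma)$ containing the constants. Each $\mathcal L^u$ is linear on $\mathcal D$. For each $g\in\mathcal D$, the function $\mathcal L^ug(x)$ is bounded and Borel on $\Sigma\times U$.

**(2.2)** If $g\in\mathcal D$ attains its maximum at $x$, then $\mathcal L^ug(x)\le0$ for all $u$.

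**(2.3)** There are $g_1,g_2,\ldots\in\mathcal D$ such that, for each $g\in\mathcal D$, some polynomials $p_m$ in the $g_i$ satisfy $p_m\to g$ and $\mathcal L^up_m\to\mathcal L^ug$, boundedly and pointwise on $\Sigma\times U$.

Condition (2.2) holds for the generator of any Markov semigroup, and it implies $\mathcal L^u1=0$. Condition (2.3) holds whenever $U$ is compact metric and $\mathcal L^ug(x)$ is jointly continuous, since $C(\Sigma)\times C(\Sigma\times U)$ is then separable.

Consider a probability space with a filtration $\{\mathcal F_t\}$. Let $x$ be adapted with paths in $D([0,T];\Sigma)$, let $u$ be progressively measurable, and let $w$ be an $\{\mathcal F_t\}$-Brownian motion. Define $y$ by (1.1), and put

$$m^g_t=g(x_t)-g(x_0)-\int_0^t\mathcal L^{u_s}g(x_s)\,ds.\tag{2.4}$$

**Definition.** The system $(x,u,w)$ is *admissible (P.O.)* if:

(i) $x_0$ has law $\pi_0$;

(ii) $u$ is progressively measurable for the filtration $\{\mathcal F^y_t\}$ of $y$;

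(iii) $m^g$ and $m^gw$ are $\{\mathcal F_t\}$-martingales for every $g\in\mathcal D$.

It is *$n$-sampled* if in addition, with $t_k=kT/n$, the control $u_t$ is a Borel function of $(t,y_{t_1},\ldots,y_{t_k})$ for $t_k\le t<t_{k+1}$. In particular it is deterministic on $[0,t_1)$.

Let $\alpha$ and $\alpha_n$ be the infima of $EJ(x,u)$ over admissible and over $n$-sampled systems, with $\inf\emptyset=+\infty$. Then $\alpha\le\alpha_n$.

## 3. The Separated Problem.

Let $\mathcal M$ be the set of probability measures on $\Sigma$ with the weak* topology. Write $\mu(g)=\int g\,d\mu$, $h_t=h(\cdot,u_t)$ and $c_t=c(\cdot,u_t)$.

**Definition.** On some filtered probability space, let $\pi$ be a continuous adapted $\mathcal M$-valued process starting at $\pi_0$. Let $u$ be progressively measurable and let $b$ be a Brownian motion for the filtration. The system $(\pi,u,b)$ is *admissible (S)* if, for every $g\in\mathcal D$,

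$$\pi_t(g)=\pi_0(g)+\int_0^t\pi_s(\mathcal L^{u_s}g)\,ds+\int_0^t[\pi_s(gh_s)-\pi_s(g)\pi_s(h_s)]\cdot db_s.\tag{3.1}$$

Its cost is $J_s=E[\int_0^T\pi_t(c_t)dt+\pi_T(\Phi)]$, and $\alpha_s$ is the infimum of these costs.

For a system admissible (P.O.), the conditional laws of $x_t$ given $\mathcal F^y_t$ satisfy (3.1), with $b$ the innovation process [15, Theorem 8.1]. The two costs agree. Thus, as in [8, §3],

$$\alpha_s\le\alpha\le\alpha_n.\tag{3.2}$$

**Canonical form.** Fix a system admissible (S), and put

$$y_t=b_t+\int_0^t\pi_s(h_s)ds,\qquad M_t=\exp\Big(\int_0^t\pi_s(h_s)\cdot dy_s-\tfrac12\int_0^t|\pi_s(h_s)|^2ds\Big),\qquad \rho_t=M_t\pi_t.$$

Under the probability $P^0$ with density $M_T^{-1}$, the process $y$ is a Brownian motion. Itô's formula gives the Zakai equation

$$\rho_t(g)=\pi_0(g)+\int_0^t\rho_s(\mathcal L^{u_s}g)\,ds+\int_0^t\rho_s(gh_s)\cdot dy_s.\tag{3.3}$$

The mass $\rho_t(1)$ has $P^0$-mean one and moments of all orders, and

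$$J_s=E^0\Big[\int_0^T\rho_t(c_t)\,dt+\rho_T(\Phi)\Big].\tag{3.4}$$

Let $v_t=\int_0^tu_sds$. We pass to the law, again called $P^0$, of $\omega=(y,v,\rho)$. It lives on the Polish space $\Omega$ of continuous paths whose third component is a nonzero finite positive measure. Let $\{\mathcal G_t\}$ be the natural filtration of $\Omega$. Define $u_t(\omega)$ as $\limsup_m m(v_t-v_{(t-1/m)^+})$ when this number lies in $U$, and as a fixed point of $U$ otherwise. This recovers the control for almost every $t$. The process $y$ is a $\{\mathcal G_t\}$-Brownian motion, and (3.3), (3.4) remain true.

## 4. Adapted Kernels.

In this section $(\Omega,\{\mathcal G_t\},P^0)$ is any filtered space with a Brownian motion $y$. Let $X=D([0,T];\Sigma')$, where $\Sigma'$ is compact metric, and let $\{\mathcal X_t\}$ be its natural filtration.

A probability kernel $K(\omega,dx)$ from $\Omega$ to $X$ is *adapted* if $K(\cdot,A)$ is a.s. equal to a $\mathcal G_t$-measurable function whenever $A\in\mathcal X_t$. Put $P=P^0(d\omega)K(\omega,dx)$ and $\mathcal F_t=\mathcal G_t\otimes\mathcal X_t$. For bounded $\mathcal F_t$-measurable $F$, the variable $E[F\mid\mathcal G_T]$ is then a.s. $\mathcal G_t$-measurable. Hence $y$ is an $\{\mathcal F_t\}$-Brownian motion under $P$. For square integrable progressive $H$, approximation by step processes gives

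$$E\Big[\int_0^tH_s\cdot dy_s\,\Big|\,\mathcal G_T\Big]=\int_0^tE[H_s\mid\mathcal G_T]\cdot dy_s.\tag{4.1}$$

Write $\mathcal E_t(H,y)=\exp(\int_0^tH\cdot dy-\frac12\int_0^t|H|^2ds)$, and let $\|\cdot\|$ be the supremum norm. If $|H|,|H'|\le\|h\|$, each positive or negative moment of $\mathcal E_t(H,y)$ has a bound depending only on its order, $\|h\|$ and $T$. From $|e^a-e^{a'}|\le(e^a+e^{a'})|a-a'|$ and the Schwarz inequality we get

$$E|\mathcal E_t(H,y)-\mathcal E_t(H',y)|\le C\Big(E\int_0^T|H_s-H'_s|^2ds\Big)^{1/2},\qquad C=C(\|h\|,T).\tag{4.2}$$

Call a probability on $D([0,T];\Sigma)$ a *solution for* a deterministic control path $u$ if $x_0$ has law $\pi_0$ and every $m^g$, $g\in\mathcal D$, is an $\{\mathcal X_t\}$-martingale.

**Lemma 1.** *Let $\Omega$ be Wiener space with coordinate process $y$, and let $u$ be progressively measurable on it. Suppose that $K$ is adapted and that $K(\omega,\cdot)$ is a solution for $u(\omega)$, for almost every $\omega$. Define $w$ by (1.1). Then $(x,u,w)$ is admissible (P.O.) under the probability $\mathcal E_T(h(x,u),y)\,P$.*

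*Proof.* Under $P$, the process $m^g$ is bounded, is adapted to $\{\mathcal F_t\}$, and is a martingale for the larger filtration $\{\mathcal G_T\otimes\mathcal X_t\}$. Thus both terms on the right of

$$m^g_ty_t-m^g_sy_s=(m^g_t-m^g_s)y_t+m^g_s(y_t-y_s)$$

have conditional mean zero given $\mathcal F_s$. It follows that $[m^g,y]=0$. By Girsanov's theorem, under the new probability $w$ is a Brownian motion and $m^g$ is still a martingale. The bracket $[m^g,w]$ vanishes, and the law of $x_0$ is unchanged. This proves Lemma 1.

## 5. Approximation by Jump Operators.

Scale the functions in (2.3) so that $|g_i|\le1$. They separate points, so $x\mapsto(g_1(x),g_2(x),\ldots)$ identifies $\Sigma$ with a compact subset of $[-1,1]^\infty$. We regard this cube as part of $\mathbb T^\infty$, where $\mathbb T=R/2\pi\mathbb Z$. Polynomials in the coordinates, restricted to $\Sigma$, belong to $\mathcal D$.

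Functions on $\mathbb T^d$ are viewed as functions on $\mathbb T^\infty$, and points of $\mathbb T^d$ are completed by zeros. Let $|z|_d$ be the distance from $(z_1,\ldots,z_d)$ to $0$ in $\mathbb T^d$. Put $q_d(z)=\sum_{j\le d}(1-\cos z_j)$, so that $|z|_d^2\le5q_d(z)$.

**Lemma 2.** *The operator $\mathcal L^u$ extends from polynomials to $f\in C^2(\mathbb T^d)$ by continuity in the norm of $C^2([-1,1]^d)$. The extension satisfies $|\mathcal L^uf(x)|\le C_d\|f\|_{C^2}$ on $\Sigma\times U$. If $x\in\Sigma$ maximizes $f$, then $\mathcal L^uf(x)\le0$.*

*Proof.* In this proof $C^2$ norms are taken on $[-1,1]^d$. Let $p$ be a $C^2$ function whose restriction to $\Sigma$ is in $\mathcal D$, for instance a polynomial, and let $x\in\Sigma$. By Taylor's formula, for a suitable $C$ both functions

$$z\mapsto\pm[p(z)-p(x)-\nabla p(x)\cdot(z-x)]-C\|p\|_{C^2}\sum_{j\le d}(z_j-x_j)^2$$

are maximal at $x$. Since $\mathcal L^ug_j$ and $\mathcal L^ug_j^2$ are bounded, (2.2) gives $|\mathcal L^up(x)|\le C_d\|p\|_{C^2}$. Polynomials are dense in $C^2([-1,1]^d)$, so the extension exists and has the stated bound.

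Now let $x$ maximize $f$. Take polynomials $p_m$ with $r_m=p_m-f\to0$ in $C^2$. The polynomial

$$p_m(z)-\nabla r_m(x)\cdot(z-x)-C\|r_m\|_{C^2}\sum_{j\le d}(z_j-x_j)^2$$

attains its maximum over the cube at $x$. Apply (2.2) and let $m\to\infty$. This proves Lemma 2.

By passage to the limit, (3.3) holds for all $f\in C^2(\mathbb T^d)$.

**Lemma 3.** *Let $\mathcal K\subset C^2(\mathbb T^d)$ be compact and invariant under translations, and let $\varepsilon>0$. For all large $m$, with $Z=\{z\in\mathbb T^d:2^mz=0\}$, there is a bounded Borel function $\lambda\ge0$ on $\Sigma\times U\times Z$ such that*

$$\Big|\mathcal L^uf(x)-\sum_{\zeta\in Z}\lambda(x,u,\zeta)[f(x+\zeta)-f(x)]\Big|\le\varepsilon,\qquad f\in\mathcal K,\ x\in\Sigma,\ u\in U.\tag{5.1}$$

*Proof.* Let $\mathcal A$ be the cone of linear functionals $a$ on $C^2(\mathbb T^d)$ such that $a(f)\le0$ whenever $f$ is maximal at $0$. We have

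$$\Big|f(z)-f(0)-\sum_j\partial_jf(0)\sin z_j\Big|\le C\|f\|_{C^2}\,q_d(z).$$

Hence every $a\in\mathcal A$ is continuous, with

$$|a(f)|\le C\|f\|_{C^2}\Big(a(q_d)+\sum_j|a(\sin z_j)|\Big).\tag{5.2}$$

Let $\mathcal A_0\subset\mathcal A$ be the convex cone generated by the functionals $f\mapsto f(\zeta)-f(0)$, where $2^m\zeta=0$ for some $m$. A function on which all of $\mathcal A_0$ is nonpositive is maximal at $0$. By the Hahn–Banach theorem, $\mathcal A_0$ is therefore weak* dense in $\mathcal A$. By (5.2), a weak* convergent net in $\mathcal A$ is eventually bounded in norm, so it converges uniformly on $\mathcal K$.

By Lemma 2, the functionals $a_{x,u}(f)=\mathcal L^u[f(\cdot-x)](x)$ form a bounded subset of $\mathcal A$. Their restrictions to $\mathcal K$ are totally bounded in $C(\mathcal K)$, by Ascoli's theorem. So there is a finite list of members of $\mathcal A_0$ such that each $a_{x,u}$ is within $\varepsilon$ of one of them, uniformly on $\mathcal K$.

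Choose the first such member. This choice is Borel in $(x,u)$, because $\mathcal K$ is separable. Let $\lambda(x,u,\cdot)$ be its coefficients, with $m$ so large that $Z$ contains every point occurring in the list. Applying the estimate to $f(x+\cdot)$ gives (5.1). This proves Lemma 3.

## 6. Finite-State Chains; Tightness (Separated Problem).

Fix a system admissible (S), in canonical form. Let $\mathcal T$ be the algebra of real trigonometric polynomials on $\mathbb T^\infty$. Choose $f_1,f_2,\ldots$ spanning $\mathcal T$, with $f_j$ depending only on the first $j$ coordinates.

For each $n$ take a strictly positive trigonometric polynomial $\varphi$ on $\mathbb T^n$ with mean $1$, such that $\varphi q_n$ has mean at most $1/n$. A normalized high power of $2n+1-q_n$ will do. Apply Lemma 3 with $d=n$ and $\varepsilon=1/n$, taking for $\mathcal K$ the translates of $\varphi,f_1,\ldots,f_n$. Take $2^m$ larger than the degree of $\varphi q_n$. For $z\in Z$ put $\varphi_z(x)=\varphi(x-z)/\#Z$. The dependence of these objects on $n$ is suppressed.

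Averaging over a coset of $Z$ integrates $\varphi$ and $\varphi q_n$ exactly. Therefore

$$\sum_z\varphi_z(x)=1,\qquad\sum_z\varphi_z(x)|x-z|_n^2\le5/n.\tag{6.1}$$

In particular, $\sup_x\sum_z\varphi_z(x)|f(x)-f(z)|\to0$ as $n\to\infty$, for every $f\in C(\mathbb T^\infty)$. For $z\in Z$ and bounded Borel $\psi$ on $\Sigma$, define

$$p_t(z)=\rho_t(\varphi_z)>0,\qquad R_t\psi(z)=\frac{\rho_t(\varphi_z\psi)}{p_t(z)},$$

$$Q_tf(z)=\sum_{\zeta\in Z}R_t[\lambda(\cdot,u_t,\zeta)](z)\,[f(z+\zeta)-f(z)].\tag{6.2}$$

For fixed $n$ these jump rates are bounded and progressively measurable. Let $K^n(\omega,\cdot)$ be the law on $D([0,T];\mathbb T^\infty)$ of the Markov chain on $Z$ with initial law $p_0$ and generators $Q_t(\omega)$. This kernel is adapted. Put

$$P^n=P^0(d\omega)K^n(\omega,dx),\qquad \Lambda^n_t=\mathcal E_t(H^n,y),\qquad H^n_s=R_sh_s(x_s).$$

**Lemma 4.** *For Borel $\chi:\Omega\times\mathbb T^\infty\to[0,1]$,*

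$$\Big|E^n[\Lambda^n_t\chi(\omega,x_t)]-E^0\sum_zp_t(z)\chi(\omega,z)\Big|\le T/n,\tag{6.3}$$

$$E^n\chi(\omega,x_t)\le C\Big(E^0\sum_zp_t(z)\chi(\omega,z)+T/n\Big)^{1/2}.\tag{6.4}$$

*Proof.* Let $Q^*_t$ be the transpose of $Q_t$. Since $\varphi_{z-\zeta}(x)=\varphi_z(x+\zeta)$,

$$Q_t^*p_t(z)=\int\sum_\zeta\lambda(x,u_t,\zeta)[\varphi_z(x+\zeta)-\varphi_z(x)]\,\rho_t(dx).$$

By (3.3) and (5.1),

$$dp_t(z)=[Q^*_tp_t(z)+e_t(z)]\,dt+p_t(z)R_th_t(z)\cdot dy_t,\qquad\sum_z|e_t(z)|\le\rho_t(1)/n.\tag{6.5}$$

Let $\tilde p_t(z)=E^n[\Lambda^n_t1_z(x_t)\mid\mathcal G_T]$. The process $N_t=1_z(x_t)-\int_0^tQ_s1_z(x_s)ds$ has finite variation and is a martingale for $\{\mathcal G_T\otimes\mathcal X_t\}$. So $\int_0^t\Lambda^n\,dN$ has conditional mean zero given $\mathcal G_T$. Apply the product rule to $\Lambda^n_t1_z(x_t)$ and use (4.1). This shows that $\tilde p$ satisfies (6.5) with $e=0$ and $\tilde p_0=p_0$.

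Put $r=p-\tilde p$. Apply Itô's formula to $\beta(r_t(z))$, where $\beta(a)=(a^2+\eta^2)^{1/2}$, and take expectations. Since $a^2\beta''(a)\le\eta$, letting $\eta\downarrow0$ gives

$$E^0\sum_z|r_t(z)|=E^0\int_0^t\sum_z\operatorname{sgn}(r_s(z))\,[Q^*_sr_s(z)+e_s(z)]\,ds.$$

The terms containing $Q^*$ add up to $\sum_zr_s(z)\,Q_s(\operatorname{sgn}r_s)(z)$. This is nonpositive, because the jump rates are nonnegative. Hence $E^0\sum_z|r_t(z)|\le t/n$, which gives (6.3).

Finally $(E^n\chi)^2\le E^n[1/\Lambda^n_t]\,E^n[\Lambda^n_t\chi]$, which gives (6.4). This proves Lemma 4.

**Lemma 5.** *For $f\in\mathcal T$, the functions $Q_tf$ are bounded uniformly in $n,t,\omega$, and*

$$E^n\int_0^T|Q_tf(x_t)-R_t(\mathcal L^{u_t}f)(x_t)|\,dt\to0.$$

*Proof.* It suffices to take $f=f_j$ and $n\ge j$. Apply (5.1) at the point $x$ to the translate $f(\cdot+z-x)$. Then apply Lemma 2, with $d=j$, to the difference between this translate and $f$. We obtain

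$$\Big|\sum_\zeta\lambda(x,u,\zeta)[f(z+\zeta)-f(z)]-\mathcal L^uf(x)\Big|\le\frac1n+C_f|x-z|_j.$$

Integrating against the probability $\varphi_z(x)\rho_t(dx)/p_t(z)$ gives the uniform bound. With (6.1) it also gives

$$\sum_zp_t(z)\,|Q_tf(z)-R_t(\mathcal L^{u_t}f)(z)|\le C'_f\,n^{-1/2}\rho_t(1).$$

Now use (6.4). This proves Lemma 5.

Call a function $\chi(\omega,z_1,\ldots,z_k)$ *regular* if it is bounded, Borel in $\omega$, and continuous in $(z_1,\ldots,z_k)\in(\mathbb T^\infty)^k$.

**Lemma 6.** *There are a subsequence and an adapted kernel $K$ such that, with $P=P^0(d\omega)K(\omega,dx)$,*

$$E^n\chi(\omega,x_{s_1},\ldots,x_{s_k})\to E\chi(\omega,x_{s_1},\ldots,x_{s_k})\tag{6.6}$$

*for all regular $\chi$ and all times $s_i$. Under $P$, the process $x$ has no fixed time of discontinuity, and its paths lie in $\Sigma$.*

*Proof.* Continue the paths as constants after $T$. The algebra $\mathcal T$ is dense in $C(\mathbb T^\infty)$. For $f\in\mathcal T$, the process $f(x_t)$ is a $P^n$-martingale plus the integral of a uniformly bounded process. This implies tightness of the laws of $x$ [6, Theorems 3.9.1 and 3.9.4]. Hence $P^n$ converges weakly along a subsequence to some $P$ with first marginal $P^0$. Let $K$ be its disintegration.

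For $f\in\mathcal T$ and $s<t$,

$$E^n(f(x_t)-f(x_s))^2=E^n\int_s^t[Q_r(f^2)(x_r)-2f(x_s)Q_rf(x_r)]\,dr\le C_f(t-s).\tag{6.7}$$

The bound passes to $P$ for $s,t$ outside a countable set, and so rules out fixed discontinuities. Therefore the laws of $(\omega,x_{s_1},\ldots,x_{s_k})$ converge weakly. When the first marginal is fixed, weak convergence implies convergence of the integrals of regular functions ([10]; see also [1]). This is (6.6).

Let $F$ be a continuous function of finitely many $x_s$ with $s\le t$. By (6.6), the $\mathcal G_t$-measurable functions $\int F\,dK^n$ converge weakly in $L^2(P^0)$ to $\int F\,dK$. The limit is thus a.s. $\mathcal G_t$-measurable. By the monotone class theorem, $K$ is adapted.

Letting $n\to\infty$ in (6.4), we find for regular $\chi$ with values in $[0,1]$ that

$$E\chi(\omega,x_t)\le C\big(E^0\rho_t(\chi(\omega,\cdot))\big)^{1/2}.\tag{6.8}$$

This extends to Borel $\chi$, by approximation in $L^1$ of the sum of the two measures on $\Omega\times\mathbb T^\infty$ involved. In particular $x_t\in\Sigma$ a.s. for each $t$. Since $\Sigma$ is closed and $x$ is right continuous, almost every path lies in $\Sigma$. This proves Lemma 6.

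Until the end of §7, $n$ runs through this subsequence. A process $H$ is *simple* if $H_t=H_k(\omega,x_{s_k})$ on the intervals $(s_k,s_{k+1}]$ of a finite partition of $[0,T]$, where $H_k$ is regular and $\mathcal G_{s_k}$-measurable in $\omega$.

**Lemma 7.** *Let $\psi$ be a bounded Borel function on $\Sigma\times U$, scalar or vector valued, and put $\psi_t=\psi(\cdot,u_t)$. For each $\varepsilon>0$ there is a simple process $H$ with $|H|\le\|\psi\|$ and*

$$E\int_0^T|\psi_t(x_t)-H_t|^2dt\le\varepsilon,\qquad\limsup_nE^n\int_0^T|R_t\psi_t(x_t)-H_t|^2dt\le\varepsilon.$$

*Proof.* By boundedness it is enough to treat first powers. Consider functions $\theta_t(\omega,z)$ which equal, on each interval $(s_k,s_{k+1}]$ of a partition, a regular function that is $\mathcal G_{s_k}$-measurable in $\omega$. They approximate any product of a bounded progressive process and a bounded Borel function of $z$ in $L^1(dt\,P^0(d\omega)\,\rho_t(dz))$. By the monotone class theorem they approximate $\psi_t(z)$ as well. So we can make

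$$\gamma=E^0\int_0^T\rho_t(|\psi_t-\theta_t|)\,dt$$

as small as we like. After projection on a ball we may suppose $|\theta|\le\|\psi\|$. Next,

$$\sum_zp_t(z)|R_t\psi_t(z)-\theta_t(z)|\le\rho_t(|\psi_t-\theta_t|)+\int\sum_z\varphi_z(x)|\theta_t(x)-\theta_t(z)|\,\rho_t(dx).$$

The last term tends to $0$ in $L^1(dt\,dP^0)$, by (6.1) and dominated convergence. By (6.8) and (6.4), both

$$E\int_0^T|\psi_t(x_t)-\theta_t(x_t)|\,dt\qquad\text{and}\qquad\limsup_nE^n\int_0^T|R_t\psi_t(x_t)-\theta_t(x_t)|\,dt$$

are at most $C\sqrt\gamma$.

Now refine the partition and put $H_t=\theta_t(\omega,x_{s_k})$ on each new interval $(s_k,s_{k+1}]$. Since $x$ has no fixed discontinuities, $E\int_0^T|\theta_t(x_t)-H_t|dt$ tends to $0$ with the mesh. For each partition, the same expression under $P^n$ converges to it, by (6.6). This proves Lemma 7.

## 7. A Representation Theorem (Separated Problem).

**Theorem 1.** *Assume (2.1)–(2.3), and take a system admissible (S) in canonical form. There is an adapted kernel $K$ from $\Omega$ to $D([0,T];\Sigma)$ with the following properties.*

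*(i) For almost every $\omega$, $K(\omega,\cdot)$ is a solution for $u(\omega)$.*

*(ii) Let $P=P^0(d\omega)K(\omega,dx)$ and $\Lambda_t=\mathcal E_t(h(x,u),y)$. For every $t$ and every bounded Borel $\chi$,*

$$E[\Lambda_t\chi(\omega,x_t)]=E^0\rho_t(\chi(\omega,\cdot)).\tag{7.1}$$

*In particular, $J_s=E[\Lambda_TJ(x,u)]$.*

*Proof.* Take $K$ from Lemma 6. We begin with (ii), which need only be checked for regular $\chi$.

Let $H$ be given by Lemma 7 for $\psi=h$. The variable $\mathcal E_t(H,y)$ depends continuously on finitely many $x_{s_k}$, and it is dominated by a $P^0$-integrable function of $y$. By (6.6) and truncation,

$$E^n[\mathcal E_t(H,y)\chi(\omega,x_t)]\to E[\mathcal E_t(H,y)\chi(\omega,x_t)].$$

By (4.2), replacing $\mathcal E_t(H,y)$ by $\Lambda^n_t$ on the left and by $\Lambda_t$ on the right causes an error of at most $C\sqrt\varepsilon$ in the limit. As $\varepsilon$ is arbitrary, $E^n[\Lambda^n_t\chi]\to E[\Lambda_t\chi]$. By (6.3) and (6.1), the same sequence tends to the right side of (7.1). This gives (ii). Taking $t=0$ shows that $x_0$ has law $\pi_0$ under almost every $K(\omega,\cdot)$.

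Let $f\in\mathcal T$ and $s<t$. Let $F$ be a regular function of $\omega$ and of finitely many $x_r$ with $r\le s$. It may depend on the whole of $\omega$. By the definition of $K^n$,

$$E^n\Big[F\cdot\Big(f(x_t)-f(x_s)-\int_s^tQ_rf(x_r)\,dr\Big)\Big]=0.$$

By Lemma 5 we may replace $Q_rf$ by $R_r(\mathcal L^{u_r}f)$ in the limit. Replace this in turn by the simple process of Lemma 7 for $\psi(x,u)=\mathcal L^uf(x)$. Then apply (6.6) and let $\varepsilon\to0$. The result is

$$E[F\cdot(m^f_t-m^f_s)]=0.$$

Since $F$ may contain any bounded Borel function of $\omega$ as a factor, this identity holds under $K(\omega,\cdot)$ for almost every $\omega$. Countably many choices of $f,s,t,F$, together with right continuity, show that for almost every $\omega$ all the $m^f$, $f\in\mathcal T$, are martingales under $K(\omega,\cdot)$.

By Lemma 2 this property extends to $f\in C^2(\mathbb T^d)$, and so to polynomials in the $g_i$. By (2.3) it extends to $\mathcal D$. This gives (i). The formula for $J_s$ follows from (3.4), (7.1) and the martingale property of $\Lambda$. This proves Theorem 1.

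## 8. Sampled Systems (P.O.).

The control in Theorem 1 is adapted to $\{\mathcal G_t\}$, which may be larger than the filtration of $y$. We now replace it by sampled controls.

Fix any $n\ge1$, and put $\delta=T/n$, $t_k=k\delta$ and $\Delta_ky=y_{t_k}-y_{t_{k-1}}$. Let $\omega^k$ be the path $\omega$ stopped at $t_k$, and let $\mu_n$ be the law of $\omega^1$. Let $Y$ be the coordinate process on Wiener space, and let $\sigma$ be an independent variable with law $\mu_n$. The process $Y$ will be the actual observation.

**Lemma 8.** *There is a Borel function $\hat\omega=\hat\omega(\sigma,Y)$ with values in $\Omega$ such that, with $\hat y=y(\hat\omega)$:*

*(a) $\hat\omega$ has law $P^0$;*

*(b) for $0\le k<n$, the path $\hat\omega$ stopped at $t_{k+1}$ is a.s. a Borel function $\hat\omega^{k+1}$ of $(\sigma,Y_{t_1},\ldots,Y_{t_k})$;*

*(c) for $1\le k<n$, we have $|\Delta_{k+1}\hat y-\Delta_kY|\le\delta^2$ a.s.*

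*Proof.* We use the transfer theorem [11, Theorem 6.10]. It says that for random elements $\xi,\eta$ of Polish spaces there is a Borel map $F$ with the following property. If $\xi'$ has the law of $\xi$, and $\vartheta$ is uniform on $[0,1]$ and independent of $\xi'$, then $(\xi',F(\xi',\vartheta))$ has the law of $(\xi,\eta)$.

Partition $R^\nu$ into cubes of diameter $\delta^2$, and let $\kappa(a)$ be the cube containing $a$. Let $\vartheta_k$ be the conditional distribution function of the first coordinate of $\Delta_kY$ given $\kappa(\Delta_kY)$, evaluated at that coordinate. Then $\vartheta_k$ is a function of $\Delta_kY$ which is uniform on $[0,1]$ and independent of $\kappa(\Delta_kY)$.

Let $F_k$ be the transfer map for $\xi=(\omega^k,\kappa(\Delta_{k+1}y))$ and $\eta=\omega^{k+1}$. Define

$$\hat\omega^1=\sigma,\qquad\hat\omega^{k+1}=F_k\big(\hat\omega^k,\kappa(\Delta_kY),\vartheta_k\big),\qquad\hat\omega=\hat\omega^n.$$

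Suppose that $\hat\omega^k$ has the law of $\omega^k$. It is a function of $\sigma,\Delta_1Y,\ldots,\Delta_{k-1}Y$, so it is independent of $\Delta_kY$. Likewise $\omega^k$ is independent of $\Delta_{k+1}y$. Hence

$$\big(\hat\omega^k,\kappa(\Delta_kY),\hat\omega^{k+1}\big)\quad\text{has the law of}\quad\big(\omega^k,\kappa(\Delta_{k+1}y),\omega^{k+1}\big).$$

Induction gives (a). The same identity of laws shows that, almost surely, $\hat\omega^{k+1}$ extends $\hat\omega^k$ and $\kappa(\Delta_{k+1}\hat y)=\kappa(\Delta_kY)$. These facts give (b) and (c). This proves Lemma 8.

**Theorem 2.** *In the setting of Theorem 1 there are numbers $\varepsilon_n\to0$ and, for $\mu_n$-almost every $\sigma$, an $n$-sampled system with expectation $E^\sigma$, such that*

$$\Big|\int E^\sigma F(x,u)\,\mu_n(d\sigma)-E[\Lambda_TF(x,u)]\Big|\le\varepsilon_n\|F\|\tag{8.1}$$

*for every bounded Borel $F$ on $D([0,T];\Sigma)\times L^1(0,T)$.*

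*If $h$ does not depend on $u$ and its components $h^i$ belong to $\mathcal D$, then $\varepsilon_n\le Cn^{-1/2}$. The constant depends only on $T$, $\nu$ and bounds for $h^i$, $\mathcal L^uh^i$ and $\mathcal L^u((h^i)^2)$.*

*Proof.* Given $(\sigma,Y)$, draw $x$ from $K(\hat\omega,\cdot)$. Let $\hat P$ be the resulting law of $(\sigma,Y,x)$. By (a), the pair $(\hat\omega,x)$ has exactly the law $P$. Put $\hat u_t=u_t(\hat\omega^{k+1})$ for $t_k\le t<t_{k+1}$. This agrees a.s. with $u_t(\hat\omega)$.

By (b), the kernel $K(\hat\omega,\cdot)$ is adapted to the filtration generated by $\sigma$ and $Y$. By §4, $Y$ is a Brownian motion for the filtration generated by $\sigma,Y,x$. Define

$$\hat\Lambda=\mathcal E_T(h(x,\hat u),Y),\qquad\varepsilon_n=\hat E\,|\hat\Lambda-\Lambda_T(\hat\omega,x)|.$$

*Step 1: the sampled systems.* Let $\hat P^\sigma$ be the law of $(Y,x)$ for fixed $\sigma$. We claim that the following hold for almost every $\sigma$.

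First, $K(\hat\omega(\sigma,Y),\cdot)$ is a solution for $\hat u(\sigma,Y)$, for almost every $Y$. This follows from Theorem 1(i), (a) and Fubini's theorem.

Second, this kernel is adapted on Wiener space. Fubini's theorem gives the required measurability for rational $t$ and for $A$ in a countable algebra generating $\mathcal X_t$. The monotone class theorem and the right continuity of the completed Brownian filtration give it in general.

Third, $\hat\Lambda$ is also the exponential $\mathcal E_T(h(x,\hat u),Y)$ computed under $\hat P^\sigma$. Indeed, approximate the integrand by simple processes whose mean square errors under $\hat P$ are summable. The errors of the integrands and of the integrals are then summable under almost every $\hat P^\sigma$.

By Lemma 1, the probability $\hat\Lambda\hat P^\sigma$ defines a system admissible (P.O.), with observation $Y$ and control $\hat u(\sigma,\cdot)$. It is $n$-sampled by (b). The first term in (8.1) is $\hat E[\hat\Lambda F(x,\hat u)]$, and the second is $\hat E[\Lambda_T(\hat\omega,x)F(x,\hat u)]$. Thus (8.1) holds.

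*Step 2: $\varepsilon_n\to0$.* Let $H$ be a simple process with $|H|\le\|h\|$, evaluated at $(\hat\omega,x)$. It is adapted to the filtration of $(\hat\omega,x)$, for which $\hat y$ is a Brownian motion. Up to null sets it is also adapted to that of $(\sigma,Y,x)$, for which $Y$ is a Brownian motion. Apply (4.2) once in each filtration. Then compare $\mathcal E_T(H,Y)$ with $\mathcal E_T(H,\hat y)$ by the Schwarz inequality, as in the derivation of (4.2). We obtain

$$\varepsilon_n\le C\Big(E\int_0^T|h(x_t,u_t)-H_t|^2dt\Big)^{1/2}+C(\hat E\,\Theta^2)^{1/2},\tag{8.2}$$

where

$$\Theta=\sum_kH_k\cdot\big[(Y-\hat y)_{s_{k+1}}-(Y-\hat y)_{s_k}\big].$$

The first term in (8.2) does not depend on $n$, and Lemma 7 makes it arbitrarily small. By (c), $|Y_{t_k}-(\hat y_{t_{k+1}}-\hat y_{t_1})|\le T\delta$ for $k<n$. Since $Y$ and $\hat y$ are both Brownian motions, it follows that $\hat E|Y_s-\hat y_s|^2\le C\delta$ for every $s$. So $\hat E\Theta^2\to0$ for fixed $H$, and $\varepsilon_n\to0$.

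*Step 3: the rate.* Let $h=h(x)$ have components in $\mathcal D$. The calculation in (6.7), with Theorem 1(i), gives

$$E|h(x_t)-h(x_s)|^2\le C|t-s|.\tag{8.3}$$

In (8.2) take $s_k=t_k$ and $H_k=h(x_{t_k})$. The first term is then at most $C\sqrt\delta$. By (c),

$$\Theta=\sum_{k=1}^{n-1}(H_{k-1}-H_k)\cdot\Delta_{k+1}\hat y\;-\;H_0\cdot\Delta_1\hat y\;+\;H_{n-1}\cdot\Delta_nY\;+\;\Theta',\qquad|\Theta'|\le\|h\|T\delta.$$

The sum is a stochastic integral in the filtration of $(\hat\omega,x)$. By (8.3) its second moment is

$$\delta\sum_{k=1}^{n-1}E|H_k-H_{k-1}|^2\le CT\delta.$$

Each remaining term also has second moment at most $C\delta$. Hence $\varepsilon_n\le C\sqrt\delta$. This proves Theorem 2.

## 9. The Equality $\alpha=\alpha_s$.

**Theorem 3.** *Assume (2.1)–(2.3), and let $h,c,\Phi$ be bounded and Borel. Then*

$$\alpha=\alpha_s=\lim_{n\to\infty}\alpha_n.$$

*In particular, either problem has an admissible system if the other does. Suppose that admissible systems exist, and that $h$ is independent of $u$ with components in $\mathcal D$. Then, with $C$ as in Theorem 2,*

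$$0\le\alpha_n-\alpha_s\le C(\|\Phi\|+T\|c\|)\,n^{-1/2}.$$

*Proof.* Take any system admissible (S), with cost $J_s$. Every system in Theorem 2 has cost at least $\alpha_n$. Theorem 1 and (8.1), with $F=J$, therefore give

$$\alpha_n\le J_s+\varepsilon_n(\|\Phi\|+T\|c\|).$$

Let $n\to\infty$ and then take the infimum over systems. This gives $\limsup\alpha_n\le\alpha_s$, and the equalities follow from (3.2). If no system is admissible (S), all the values are $+\infty$ by (3.2). The rate follows because the constant in Theorem 2 does not depend on the system. This proves Theorem 3.

When the generators are bounded operators on $C(\Sigma)$, uniformly in $u$, both notions of admissibility extend by continuity from any dense domain to $\mathcal D=C(\Sigma)$. Thus Theorem 3 contains [8, Theorem 3].

The same construction handles criteria which are not linear in the filter.

**Corollary 1.** *Let $\Psi$ be a bounded Borel function on $\mathcal M$, uniformly continuous for the total variation norm. Add $E\Psi(\pi_T)$ to both criteria, where in the partially observed problem $\pi_T$ is the conditional law of $x_T$ given $\mathcal F^y_T$. Under the assumptions of Theorem 3, we still have $\alpha=\alpha_s=\lim\alpha_n$.*

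*Proof.* Inequality (3.2) is unchanged. In the proof of Theorem 2 put $\hat\rho(g)=\int\hat\Lambda\,g(x_T)K(\hat\omega,dx)$. By Bayes' formula, the terminal filter of the system indexed by $\sigma$ is $\hat\rho/\hat\rho(1)$. The added cost, averaged over $\sigma$, is therefore $\hat E[\hat\rho(1)\Psi(\hat\rho/\hat\rho(1))]$.

By (7.1), $\rho_T(\hat\omega)$ is given by the same integral as $\hat\rho$, with $\Lambda_T$ in place of $\hat\Lambda$. So the expected total variation of $\hat\rho-\rho_T(\hat\omega)$ is at most $\varepsilon_n$. The averaged cost thus tends to $E^0[\rho_T(1)\Psi(\pi_T)]$, which is the added cost of the separated system. We conclude as in Theorem 3. This proves Corollary 1.

**Corollary 2.** *Let the state space be $R^N$, and let the state be a weak solution of*

$$dx_t=f(x_t,u_t)\,dt+\gamma(x_t,u_t)\,d\tilde w_t,$$

*where $\tilde w$ is a Brownian motion independent of $w$. Suppose that $f,\gamma$ are Borel with $|f|+|\gamma|\le C(1+|x|)$, and that $h,c,\Phi$ are bounded and Borel. Define the separated problem with test functions in $C_c^\infty(R^N)$. Then $\alpha=\alpha_s=\lim\alpha_n$.*

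*Proof.* Take $\Sigma=R^N\cup\{\infty\}$, and let $\mathcal D$ be spanned by $1$ and $C_c^\infty(R^N)$. Set $\mathcal L^ug$, $h$, $c$ and $\Phi$ equal to zero at $\infty$. Then (2.1)–(2.3) hold.

Let $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ near $0$. Then $\mathcal L^u\chi_R\to0$ boundedly and pointwise as $R\to\infty$. For a system admissible (P.O.) on $\Sigma$, stop $m^{\chi_R}$ when $|x|$ first exceeds $m$, and let $m\to\infty$. This gives

$$P\big(\sup_t|x_t|<\infty\big)\ge\pi_0(\chi_R)-E\int_0^T|\mathcal L^{u_t}\chi_R(x_t)|\,dt.$$

The right side tends to $1$, so the paths stay in $R^N$. By the usual equivalence between martingale problems and weak solutions, the systems (P.O.) on $\Sigma$ are those of the corollary, after an enlargement of the probability space. The condition $[m^g,w]=0$ corresponds to the independence of $\tilde w$ and $w$.

Finally, the separated infimum on $R^N$ lies between the separated infimum on $\Sigma$ and $\alpha$. These two are equal by Theorem 3. This proves Corollary 2.

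## 10. Three Examples.

In all three examples $h=0$ and $c=0$. In the first two we use the identity

$$E(m^g_t)^2=E\int_0^t\big(\mathcal L^{u_s}(g^2)-2g\mathcal L^{u_s}g\big)(x_s)\,ds,$$

valid when $g$ and $g^2$ are in $\mathcal D$. For a first order operator it shows that $m^g=0$.

**Example 1 (piecewise constant controls do not suffice).** Let $\Sigma=\mathbb T^3$ with coordinates $(\tau,a,z)$, and start at the origin. Take $U=[-1,1]$, $\mathcal D=C^\infty(\mathbb T^3)$, $\Phi=\cos z$, and

$$\mathcal L^u=\partial_\tau+(u-\sin\tau)\,\partial_a+G(a,z)\,\partial_z,\qquad G(a,z)=\frac{\sin z}{(\sin^2a+\sin^2z)^{1/8}},$$

with $G=0$ where the denominator vanishes. The function $G$ is continuous, and $|\partial_zG|\le|\sin a|^{-1/4}$. The paths of any admissible system solve the corresponding ordinary differential equation.

For a constant control, the second and third derivatives of $a_t$ never vanish together. So the zeros of $\sin a_t$ are isolated and of order at most three, and $|\sin a_t|^{-1/4}$ is integrable on $[0,T]$. By Gronwall's inequality the solution is unique from every initial point. It therefore depends continuously on that point and on $u$. Hence the Feller, continuity and linearity hypotheses (2.1), (2.2), (4.1) of [8] all hold.

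Every piecewise constant control gives $z\equiv0$ and cost $1$. By Theorem 1 the same is true in the separated problem. But the control $u_t=\sin t$ gives $a\equiv0$. The equation $\dot z=(\sin z)^{3/4}$ then has a solution which leaves $0$ at once, with $\cos z_T<1$. Thus $\alpha=\alpha_s<1$. The reduction to piecewise constant controls, formula (9.1) of [8], does not extend to this case.

**Example 2 (a dense subspace is not enough).** This example follows the pattern of the known counterexamples to Echeverría's theorem for domains which are not algebras; compare [6, Chapter 4].

Let $\Sigma=\mathbb T$ and $\mathcal Lg=g'$, with no control. Let $A$ be the set of the two zeros of the sine, and let $\pi_0$ be uniform on $A$. Take $\Phi=\sin^2$, let $T$ be a quarter period, and put

$$\mathcal D=\{g\in C^1(\mathbb T):\pi_0(g')=0\}.$$

This space is dense in $C(\mathbb T)$ and lies in the domain of the generator of the rotation semigroup, but it is not an algebra. The constant process $\pi_t=\pi_0$ is admissible (S), so $\alpha_s=0$.

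Now take a system admissible (P.O.). If $g\in C^1$ and $g'=0$ on $A$, then $g,g^2\in\mathcal D$ and $m^g=0$. Any $f\in C^1$ is a uniform limit of such functions $g$, with $g'\to f'1_{A^c}$ boundedly and pointwise. Hence

$$f(x_t)-f(x_0)=\int_0^tf'(x_s)1_{A^c}(x_s)\,ds.\tag{10.1}$$

The sine belongs to $\mathcal D$. By (10.1), its martingale is $-\int_0^t\cos x_s\,1_A(x_s)ds$. This is continuous and of finite variation, so it vanishes. Therefore $x$ spends no time in $A$, and (10.1) gives $x_t=x_0+t$. Thus $\alpha=1$.

**Example 3 (correlated noise).** Here we use Tanaka's equation. Let $\nu=1$ and $U=\{-1,1\}$. Let the state $(\xi,\eta)\in R^2$ start at $0$ and be driven by the observation noise:

$$d\xi_t=u_t\,dw_t,\qquad d\eta_t=\min\{1,(u_t\xi_t)^-\}\,dt.$$

Take the Borel cost $\Phi=1_{\{\eta\ne0\}}$. The filter equation (3.1) now has the additional term $\int_0^t\pi_s(u_s\partial_\xi g)\,db_s$.

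Let $\xi$ be a Brownian motion, and put $u=\operatorname{sgn}\xi$ (with $u=1$ when $\xi=0$) and $b=\int u\,d\xi$. The point masses at $(\xi_t,0)$ solve the filter equation with cost zero. So $\alpha_s=0$.

If instead $u$ is adapted to $y=w$, then $\xi=\int u\,dy$ is a Brownian motion of the form $F(y)$, with $F$ Borel. On the event $\{\eta_T=0\}$ we have $u_t=\operatorname{sgn}\xi_t$ for almost every $t$. On that event, therefore, $y=\Gamma(\xi)$, where $\Gamma(\xi)=\int\operatorname{sgn}\xi\,d\xi$, and so $\xi=F(\Gamma(\xi))$.

Now $\Gamma(-\xi)=\Gamma(\xi)$ a.s. Hence the events $\{\xi=F(\Gamma(\xi))\}$ and $\{-\xi=F(\Gamma(\xi))\}$ have equal probability, and they are a.s. disjoint. It follows that $P(\eta_T=0)\le\frac12$ and $\alpha\ge\frac12$. Thus Theorem 3 does not extend to correlated noise without further hypotheses.
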